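# Min-Max Correlation Clustering with Random Partial Information: An Approximation Ratio Independent of $n$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study min-max correlation clustering on a graph $G'$ obtained from an arbitrary complete signed graph by deleting each edge independently with probability $q$. Rao, Schlöter, Davies, Ouchene, and Nazari (2026) gave an $O\big(\frac{\log n}{1-q}\big)$-approximation in this model. We give an $O\big(\log\frac{2}{1-q}\big)$-approximation, which removes the dependence on $n$ and improves the dependence on $q$ exponentially. In particular, every fixed $q<1$ admits a constant factor. More precisely, with high probability our clustering costs $O\big(\mathrm{OPT}_\infty(G')+\log\frac{2}{1-q}\big)$. The algorithm is deterministic, sees only $G'$, and runs in polynomial time for every $q$, including values that tend to $1$ as $n$ grows.

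## 1 Introduction

In correlation clustering, we partition the vertices of a graph whose edges are marked positive or negative. A positive edge between two clusters is a *disagreement*, and so is a negative edge inside a cluster. The *min-max* objective of Puleo and Milenkovic (2016) asks for a partition that minimizes the largest number of disagreements at a vertex.

How well this objective can be approximated depends on how many pairs carry a label. Complete graphs admit a factor of $3$ (Cao, Roche, and Su 2025). For general graphs, the best published factor we know of is $O(\sqrt n)$ (Charikar, Gupta, and Schwartz 2017).

Rao et al. (2026) proposed a model between these extremes. An arbitrary complete signed graph $G$ is fixed, each edge is deleted independently with probability $q$, and the remaining graph $G'\sim\mathcal S_q(G)$ must be clustered. With high probability, their algorithm finds a clustering of cost
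$$O\Big(\frac{\mathrm{OPT}_\infty(G')+\log n}{1-q}\Big).$$
This leaves two gaps. The ratio grows with $n$ even if only one percent of the edges are deleted. It is also no better than the bound for general graphs once $1-q\le n^{-1/2}$. We address both.

### 1.1 Our contribution

As in Rao et al., *with high probability* means with probability at least $1-1/n$ over the deletions.

**Theorem 1.** *There is a deterministic polynomial-time algorithm with the following guarantee. For every complete signed graph $G$ and every $q\in[0,1)$, given only $G'\sim\mathcal S_q(G)$, with high probability it returns a clustering of $G'$ of min-max cost*
$$O\Big(\mathrm{OPT}_\infty(G')+\log\frac{2}{1-q}\Big).$$
*The clustering is an $O\big(\log\frac 2{1-q}\big)$-approximation. The hidden constants and the exponent of the running time are absolute, and the algorithm need not know $q$.*

The approximation ratios compare as follows.

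| Regime | Rao et al. (2026) | Theorem 1 |
|---|---|---|
| any $q$ | $O\big(\frac{\log n}{1-q}\big)$ | $O\big(\log\frac2{1-q}\big)$ |
| fixed $q<1$ | $O(\log n)$ | $O(1)$ |
| $1-q=n^{-a}$, fixed $a>0$ | $O(n^a\log n)$ | $O(\log n)$ |
| any $q$, $\mathrm{OPT}_\infty(G')\ge\log n$ | $O\big(\frac1{1-q}\big)$ | $O(1)$ |

For the last row, note that if $1-q\le n^{-3}$, then with high probability $G'$ has no edges.

**Why a different algorithm is needed.** Put $p=1-q$. Let the positive edges of $G$ form a spanning star, and suppose $p^2n\gg\log n$. Grouping the center with its surviving positive neighbors costs $O(p^2n)$. The algorithm of Rao et al. joins two vertices only if they have many common positive neighbors. Here it returns singletons, which cost about $pn$. To avoid this factor $1/p$, an algorithm must be able to output sparse, tree-like clusters that depend on the sample.

**Techniques.** We first use semidefinite programs to find dense parts that an optimal clustering cannot split. A matching computation then reduces the other positive edges to a forest, together with some exceptional *kernel* edges. Each vertex loses only a few edges in this reduction.

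The main probabilistic lemma shows that each resulting component has $O(\log n)$ kernel edges, so we can try all ways of cutting them. Its union bound runs over connected sets. It therefore pays $\log n$ once per component, and not once per vertex.

Up to this point the algorithm has read only positive edges. The negative edges are thus independent of its choices, and a second search over $O(\log n)$ binary decisions handles them.

Our constants, including the exponent of the running time, are very large, and we make no claim of practicality. We do not settle whether an absolute constant ratio is possible when $q\to1$ and $\mathrm{OPT}_\infty(G')=o\big(\log\frac1{1-q}\big)$.

### 1.2 Related work

Constant factors for the min-max objective on complete graphs were obtained by Puleo and Milenkovic (2016), Charikar, Gupta, and Schwartz (2017), Kalhan, Makarychev, and Zhou (2019), Davies, Moseley, and Newman (2023), Heidrich, Irmai, and Andres (2024), and Cao, Roche, and Su (2025).

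The closest work is Rao et al. (2026), whose Theorem 1 we improve. They also study the total number of disagreements, which we do not treat. For that objective, Chen et al. (2014) and Makarychev, Makarychev, and Vijayaraghavan (2015) consider partial information about a planted clustering. Shihab, Akter, and Sharma (2026) study edge sampling as a means of sparsification. Our model has no planted solution.

We borrow several ideas.

- Guessing the optimum and merging vertices that are then forced together follows Heidrich, Irmai, and Andres (2024) and Rao et al. (2026).
- Arora et al. (2008) and Makarychev, Makarychev, and Vijayaraghavan (2012) use the fact that SDP vectors concentrate on an expander. Our size constraint is of the kind used for small-set expansion (Raghavendra, Steurer, and Tetali 2010).
- Exhaustive search on logarithmic-size components of exceptional vertices goes back to Beck (1991) and Alon and Kahale (1997).

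### 1.3 Preliminaries

Let $V$ be the vertex set, with $n=|V|\ge2$, and let $p=1-q$. Write $G^+$ and $P$ for the graphs of positive edges of $G$ and $G'$, respectively. Let $D_v$ be the degree of $v$ in $G^+$, and let $\Gamma_v$ be its closed neighborhood in $G^+$. For $H\subseteq V$, let $\deg_H(u)$ be the number of $P$-neighbors of $u$ in $H$. For a set $Z$ of unordered pairs of distinct vertices, $\mathrm{obs}(Z)$ counts the pairs that survive in $G'$. We write $x^+=\max\{x,0\}$.

The cost of a vertex is its number of disagreements in $G'$. It depends only on the cluster containing that vertex. The cost of a clustering is the largest vertex cost, and $\mathrm{OPT}_\infty(G')$ is the least cost of a clustering.

For a binomial variable $\beta$ and any real $t$,
$$\mathbb E e^{t\beta}\le\exp\big((e^t-1)\,\mathbb E\beta\big).\tag{1}$$
We also use two published inequalities.

**Fact 1** (Finner 1992). *Let $f_1,\dots,f_m$ be functions of independent random variables, where each variable affects at most two of the functions. Then $\mathbb E\exp(\frac12\sum_i f_i)\le\prod_i(\mathbb E e^{f_i})^{1/2}$.*

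**Fact 2** (Cheeger's inequality; see Mohar 1989). *Suppose a graph has maximum degree at most $\Delta$, and every set $U$ of at most half its vertices has at least $h|U|$ outgoing edges. Then the second smallest eigenvalue of its Laplacian is at least $h^2/(2\Delta)$.*

## 2 Min-max Objective

Let $K$ be a sufficiently large absolute integer constant. Fix an integer $d$ with $\ln(K/p)\le d\le n$, and set
$$S=\frac{Kd}{p},\qquad b=K^2d,\qquad \eta=\frac pS .$$
Then $\ln S\le2d$ and $\ln(1/\eta)\le3d$. In Lemmas 1–8 and their proofs, the constants hidden by $O(\cdot)$ do not depend on $K$.

Theorem 1 will follow from the next statement by trying all parameters.

**Theorem 2.** *With probability at least $1-4n^{-4}$, either $\mathrm{OPT}_\infty(G')>d$ or Algorithm 1 returns a clustering of cost at most $3b$.*

> **Algorithm 1**
>
> **Input:** $G'$ and parameters $d,S$.
>
> **Step 1: Find nuclei.** Compute disjoint sets that must stay together (Section 2.1).
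>
> **Step 2: Build a forest.** Reduce the other positive edges to a rooted forest and a set of kernel edges, and prune the forest. This divides $V$ into regions (Section 2.2).
>
> **Step 3: List candidates.** In each region with at most $K\ln n$ kernel edges, try deleting each subset of those edges. The resulting components are the candidates.
>
> **Step 4: Split candidates.** Read the negative edges and split each candidate (Section 2.4).
>
> **Return** the best clustering found for each region, using singletons if none was found.

Steps 1–3 depend on $G'$ only through $P$.

For the analysis, whenever $\mathrm{OPT}_\infty(G')\le d$, fix a clustering $\mathcal C^*$ of cost at most $d$. Splitting a cluster into its $P$-components increases no vertex cost, so we take the clusters of $\mathcal C^*$ to be connected in $P$. Let $C(v)$ be the cluster of $v$. Statements involving $\mathcal C^*$ are asserted only for outcomes with $\mathrm{OPT}_\infty(G')\le d$. We never condition on this event.

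### 2.1 Recovering the dense parts

For $w\in V$, $B\subseteq V$ and $s\ge0$, the program $\mathrm{SDP}(w,B,s)$ asks for a positive semidefinite matrix $Y$ with $Y_{ww}=1$ and $0\le Y_{uv}\le Y_{vv}\le1$ for all $u,v$, such that
$$\sum_{u:\,uv\in P}(Y_{vv}-Y_{uv})\le d\,Y_{vv},\qquad \sum_{u\in B}Y_{uv}\le s\,Y_{vv}\qquad\text{for all }v.\tag{2}$$
In polynomial time, the ellipsoid method either *rejects* the program, which certifies infeasibility, or returns a positive semidefinite matrix that violates each linear constraint by at most $10^{-6}n^{-10}$ (Grötschel, Lovász, and Schrijver 1988).

Step 1 maintains a partition of $V$ into *blocks*, starting from singletons.

1. For every $w\in V$ and $s\in\{1,\dots,n\}$, solve $\mathrm{SDP}(w,V,s)$. If a matrix $Y$ is returned, record the set $B=\{u:Y_{uv}\ge0.9Y_{vv}\}$ for each $v$.
2. For each recorded $B$, merge the blocks of all $x$ for which $\mathrm{SDP}(x,B,|B|/2)$ is rejected.
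3. While some vertex has more than $d$ $P$-neighbors in another block, merge its block with that block.

A *nucleus* is a final block with more than $S/2$ vertices. Vertices in no nucleus are *free*.

**Lemma 1.** *Every nucleus lies in one cluster of $\mathcal C^*$. A vertex outside a nucleus has at most $d$ $P$-neighbors in that nucleus.*

*Proof.* If $|C(x)\cap B|\le s$, then $\mathbf 1_{C(x)}\mathbf 1_{C(x)}^{\top}$ is feasible for $\mathrm{SDP}(x,B,s)$. A rejection in item 2 therefore means that $C(x)$ contains a strict majority of $B$, and only one cluster can do so. In item 3, a vertex with more than $d$ positive neighbors in a cluster must belong to it. So every merge stays inside a cluster. The second claim is the stopping condition of item 3. ∎

Call a set $C$ *irregular* if there are $U_1,U_2\subseteq C$ such that the set $Z$ of pairs with one end in $U_1$ and the other in $U_2$ satisfies
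$$\big|\mathrm{obs}(Z)-p|Z|\big|>p|C|^2/50.$$

**Lemma 2.** *If $C\in\mathcal C^*$ has more than $S$ vertices and is not irregular, then some nucleus contains more than half of $C$.*

*Proof.* Let $k=|C|$, so that $pk>Kd$.

**Step 1: $C$ contains a large expander.** The graph $G'[C]$ has at most $pk^2$ edges. Discard its vertices of degree above $100pk$, of which there are at most $k/50$, and call the rest $I$. While some $U\subseteq I$ with $|U|\le|I|/2$ has fewer than $pk|U|/100$ edges of $G'$ to $I\setminus U$, remove $U$ from $I$.

Suppose the union $R$ of the removed sets ever has more than $k/20$ vertices. At the first such moment, $|I|\ge0.46k$, and fewer than $pk|R|/100$ edges join $R$ to $I$. This falls short of $p|R||I|$ by more than $0.45pk\cdot k/20>pk^2/50$, so $C$ would be irregular.

Hence the final set has $|I|\ge0.9k$. Each of its vertices has at most $d$ negative neighbors in $C$. We may therefore apply Fact 2 to $P[I]$ with $h=pk/200\le pk/100-d$ and $\Delta=100pk$. Its Laplacian gap satisfies $\lambda\ge pk/(8\cdot10^6)\ge2000d$.

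**Step 2: Solutions concentrate on $I$.** Let $Y$ solve any program $\mathrm{SDP}(w,B,s)$ with $w\in I$. Write $Y$ as the Gram matrix of vectors $y_v$, and put $g_v=\sum_{u\in I}(Y_{vv}-Y_{uv})\ge0$. The spectral gap and (2) give
$$\frac{\lambda}{|I|}\sum_{v\in I}g_v=\frac{\lambda}{|I|}\sum_{\{u,v\}\subseteq I}\|y_u-y_v\|^2\le\sum_{uv\in P[I]}\|y_u-y_v\|^2\le d\sum_{v\in I}Y_{vv}.$$
Since $Y_{ww}=1$, the vertices with $Y_{vv}\ge1/(2n)$ contribute at least half of the last sum. So some $v\in I$ satisfies
$$Y_{vv}\ge\frac1{2n}\qquad\text{and}\qquad g_v\le\frac{k}{1000}\,Y_{vv}.\tag{3}$$

**Step 3: The algorithm merges $I$.** For $w\in I$, the program $\mathrm{SDP}(w,V,k)$ is feasible. Let $B$ be the set recorded for a vertex satisfying (3). Then (2) gives $|B|\le k/0.9$, and (3) gives $|I\setminus B|\le k/100$.

Suppose $\mathrm{SDP}(x,B,|B|/2)$ had a solution $Y$ for some $x\in I$. Choosing $v$ as in (3) for this solution, we would get
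$$0.88k\,Y_{vv}\le|I\cap B|\,Y_{vv}-g_v\le\sum_{u\in B}Y_{uv}\le0.56k\,Y_{vv},$$
a contradiction. Because $Y_{vv}\ge1/(2n)$ in both uses of (3), the permitted numerical errors change the coefficients $0.88$ and $0.56$ by less than $0.01$. Thus all these programs are rejected, and $I$ lies in one block. That block has at least $0.9k>S/2$ vertices. ∎

Call $C\in\mathcal C^*$ *large* if $|C|>S$ or $C$ contains a nucleus, and *small* otherwise. Every large cluster has $p|C|>Kd/2$.

For large $C$, let $N_C$ be the nucleus containing more than half of $C$, or $\emptyset$ if there is none. If $N_C=\emptyset$, then $|C|>S$, so $C$ is irregular by Lemma 2. Define
$$O_C=\{u\in C:|\Gamma_u\triangle C|>|C|/10\},\qquad L_C=O_C\cup(C\setminus N_C),\qquad \omega(C)=p\,|C|\,|L_C|.$$
Thus $L_C$ consists of the vertices that fit $C$ badly in $G$ or lie outside its main nucleus. The definitions give
$$|L_C|\,\big(d+|C|/S\big)\le3\,\omega(C)/K.\tag{4}$$

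### 2.2 Reducing the remaining edges to a forest

An edge of $P$ is *outer* if it does not lie inside a nucleus. Let $\delta(v)$ be the number of outer edges at $v$, and call $v$ a *hub* if $\delta(v)>b$. Let $M(v)$ be the set of free vertices in the closed $P$-neighborhood of $v$, and let $M(H)=\bigcup_{v\in H}M(v)$.

Step 2 begins with a minimum cut computation. It finds a set $A$ of hubs that maximizes
$$f(A)=\sum_{v\in A}(\delta(v)-b)-|M(A)|.$$
For any set $J$ of hubs outside $A$, the inequality $f(A\cup J)\le f(A)$ says that $|M(J)\setminus M(A)|\ge\sum_{v\in J}(\delta(v)-b)$. By Hall's theorem, we can find disjoint sets $\mathrm{Ch}(v)\subseteq M(v)\setminus M(A)$ of size $\delta(v)-b$, one for each hub $v\notin A$.

Call a free vertex outside $A$ *pendant* if it has exactly one $P$-neighbor in $A$. Step 2 continues as follows.

1. **Parents.** Each hub $v\notin A$ becomes the parent of the vertices in $\mathrm{Ch}(v)\setminus\{v\}$. The parent of a pendant vertex is its neighbor in $A$. Delete one pointer from each cycle of parent pointers. This gives a rooted forest $F_0$ on $V$.
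2. **Discarding.** Each $v\in A$ considers its outer edges to non-hubs that lie in nuclei. It discards the $d$ of these that lead to the largest nuclei, or all of them if there are fewer than $d$.
3. **Kernel edges.** These are the outer edges incident to $A$ that are not discarded and have no pendant endpoint.
4. **Pruning.** From the leaves upward, each vertex detaches the $d$ children whose already pruned subtrees are largest, or all its children if there are fewer than $d$. Call the resulting forest $F$.

Vertices of nuclei and endpoints of kernel edges never receive a parent, so they are roots of $F_0$.

Form a graph from the edges of $F$, the kernel edges, and a clique on each nucleus. Its components are the *regions*. Step 3 of Algorithm 1 deletes kernel edges from this graph. A candidate is *proper* if it arises from deleting exactly those kernel edges of its region that $\mathcal C^*$ cuts.

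**Lemma 3.**

*(a) At each vertex, at most $b+d+2$ outer edges are neither kernel edges nor edges of $F$.*

*(b) If a kernel edge joins $v\in A$ to a non-hub in a nucleus $N$, then $|N|\le|C(v)|$.*

*(c) In a large cluster $C$, at most $2|L_C|$ vertices are hubs or belong to $L_C$.*

*(d) The roots of a proper candidate $X$ lie in one cluster $C\in\mathcal C^*$, and $|X|\le|C|$. If $C$ is large, then $|X\setminus N_C|\le|L_C|$.*

*Proof.* (a) A non-hub has at most $b$ outer edges. A hub outside $A$ retains at least $\delta(v)-b-2-d$ children. A vertex of $A$ loses at most $d$ edges by discarding and $d$ by pruning.

(b) Otherwise this edge and the $d$ edges discarded by $v$ all lead to nuclei larger than $C(v)$. By Lemma 1, all $d+1$ of them leave $C(v)$, which is impossible.

(c) A hub in $N_C$ has more than $b-d\ge d$ $P$-neighbors in $C\setminus N_C$. By Lemma 1, at most $d|C\setminus N_C|$ edges of $P$ join these two sets. So $N_C$ contains at most $|L_C|$ hubs. All other hubs of $C$ lie in $L_C$.

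(d) The roots of $X$ are linked through nuclei and through kernel edges that $\mathcal C^*$ does not cut. They therefore lie in one cluster $C$.

Let $t(v)$ be the size of the subtree of $v$ in $F$. Let $\mathrm{Desc}(v)$ be the set of descendants of $v$ in $F_0$, including $v$. At most $d$ children of $v$ in $F_0$ lie outside $C(v)$. Since pruning removes the $d$ largest subtrees, $t(v)\le1+\sum_u t(u)$, where $u$ ranges over the $F_0$-children of $v$ in $C(v)$. By induction,
$$t(v)\le|\mathrm{Desc}(v)\cap C(v)|.$$
If $X$ has several roots, each lies in a nucleus or on a kernel edge. They are then roots of $F_0$ and have disjoint sets of descendants. Summing over the roots gives $|X|\le|C|$. Vertices of $N_C$ occur only as roots. Subtracting those roots from both sides of the sum gives $|X\setminus N_C|\le|C\setminus N_C|\le|L_C|$. ∎

For a set $H$ of hubs, define its *excess* by
$$\mathrm{ex}(H)=\sum_{v\in H}\delta(v)-|M(H)|.$$

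**Lemma 4.** *Let $Q$ be a region and $H=A\cap Q$. Then $\mathrm{ex}(H)\ge b|H|$, and $Q$ has at most $4\,\mathrm{ex}(H)$ kernel edges.*

*Proof.* If $M(v)$ and $M(v')$ intersect for distinct $v,v'\in A$, then a path of one or two kernel edges joins $v$ to $v'$. So $M(H)$ and $M(A\setminus H)$ are disjoint, and $f(A)=f(H)+f(A\setminus H)$. Since $A$ maximizes $f$, we have $f(H)\ge0$. This is the first claim.

Suppose $Q$ has $m$ kernel edges, and $M(H)\setminus H$ consists of $a$ pendant vertices and $a'$ others. Each of the others lies outside $A$ and is on at least two kernel edges, so $a'\le m/2$. Hence
$$\mathrm{ex}(H)\ge(a+m)-(|H|+a+a')\ge m/2-|H|.$$
Together with $|H|\le\mathrm{ex}(H)$, this proves the second claim. ∎

### 2.3 Upper bounds with high probability

Our goal is to show that every region has $O(\log n)$ kernel edges. We measure the overlap among the neighborhoods of a set $H$ by
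$$\Phi(H)=\sum_{u\in V}\varphi_u(H),\qquad \varphi_u(H)=\mathbf 1[\deg_H(u)\ge1]\Big((\deg_H(u)-1-2p|H|)^+-\min\{2p|H|,1\}\Big).$$

**Lemma 5.** *For fixed $H$ and $u$, we have $\mathbb E e^{\varphi_u(H)}\le1$. If $H\subseteq C\in\mathcal C^*$, then*
$$\sum_{u\in C}(\deg_H(u)-1)^+\le\Phi(H)+4p|H||C|+d|H|.$$

*Proof.* Let $h=|H|$. Order the $G^+$-edges from $u$ to $H$. If none survives, then $\varphi_u(H)=0$. Otherwise, condition on which one is the first to survive. Then $\beta=\deg_H(u)-1$ is binomial with at most $h$ trials, so $\mathbb Ee^\beta\le e^{2ph}$ by (1). Since $e^{(\beta-2ph)^+}\le\min\{e^\beta,\,1+e^{\beta-2ph}\}$, we get
$$\mathbb Ee^{(\beta-2ph)^+}\le\min\{e^{2ph},2\}\le e^{\min\{2ph,1\}}.$$
This proves the first claim.

For the second, at most $|C|+dh$ vertices have a $P$-neighbor in $H$. The sum is therefore at most $2ph|C|+\Phi(H)+\min\{2ph,1\}(|C|+dh)$. ∎

Call a nonempty set $W\subseteq V$ *saturated* if $G^+[W]$ is connected and, for every large cluster $C$ meeting $W$,

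- $G^+[W\cap C]$ is connected and $L_C\subseteq W$;
- $W$ contains a vertex of $C\setminus L_C$, unless $L_C=C$.

The *pieces* of $W$ are the components of the graphs $G^+[W\cap C]$, over all $C\in\mathcal C^*$. Put
$$\kappa(W)=\ln n+\sum_{v\in W}\Big(d+\frac{|C(v)|}S\Big),\qquad \Lambda(W)=\sum_{C\text{ large},\ C\cap W\ne\emptyset}\omega(C).$$
The quantity $\kappa(W)$ is what a union bound pays to specify $W$.

**Lemma 6.** *With probability at least $1-3n^{-4}$, every saturated set $W$, with pieces $W_1,\dots,W_r$, satisfies:*

*(a) $\sum_i\Phi(H\cap W_i)\le O(\kappa(W))$ for every $H\subseteq W$;*

*(b) $\Lambda(W)\le O(\kappa(W))$.*

*Proof.* **Step 1: A union bound over trees.** For a tree $T$ in $G^+$, let $|T|$ be its number of vertices and $D(T)=\sum_{v\in T}D_v$. We claim that
$$\sum_T\eta^{|T|}e^{-\eta D(T)}\le n.$$
To see this, let every vertex select each of its $G^+$-neighbors independently with probability $\eta/(1+\eta)$. For a rooted tree $T$, the probability that each vertex of $T$ selects exactly its children is
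$$\eta^{|T|-1}(1+\eta)^{-D(T)}\ge\eta^{|T|}e^{-\eta D(T)}.$$
These events are disjoint for distinct trees with the same root, which proves the claim.

Now let $(\xi_T)$ be any family of positive random variables with $\mathbb E\xi_T\le e^{O(|T|)}$. By Markov's inequality and $\ln(1/\eta)\le3d$, with probability at least $1-n^{-4}$,
$$\ln\xi_T\le5\ln n+O(d|T|)+\eta D(T)\qquad\text{for all }T.\tag{5}$$
We apply (5) to three families. None of their definitions refers to $\mathcal C^*$ or to the algorithm.

Given a saturated set $W$, we will use a spanning tree $T$ of $G^+[W]$ that contains a spanning tree of every piece.

**Step 2: Degrees in $G$.** Let
$$\xi_T=\exp\Big(\frac12\sum_{v\in T}\big(pD_v/2-\deg_V(v)\big)\Big).$$
By (1) and Fact 1, $\mathbb E\xi_T\le1$. Since $\eta\le p/8$, inequality (5) gives
$$\frac p8D(T)\le\frac12\sum_{v\in T}\deg_V(v)+5\ln n+O(d|T|).$$
Multiplying by $8/S$ and using $\deg_V(v)\le|C(v)|+d$ yields $\eta D(T)=O(\kappa(W))$. For the other two families, (5) therefore gives
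$$\ln\xi_T\le O(\kappa(W)).\tag{6}$$

**Step 3: Overlaps.** Let $\xi_T$ be the sum of $\exp\big(\frac12\sum_i\Phi(H\cap T_i)\big)$ over all partitions of $T$ into subtrees $T_i$ and all sets $H$ of vertices of $T$. There are at most $4^{|T|}$ terms. Within one term, an edge $xy$ affects at most one of the functions $\varphi_x(H\cap T_i)$, at most one of the functions $\varphi_y(H\cap T_i)$, and no others. Lemma 5 and Fact 1 give $\mathbb E\xi_T\le4^{|T|}$. Part (a) now follows from (6).

**Step 4: Tests for large clusters.** For a fixed set $Z$ of pairs, define
$$\sigma(Z)=10^{-2}\big|\mathrm{obs}(Z)-p|Z|\big|-10^{-4}p|Z|.$$
Applying (1) with $t=\pm10^{-2}$ gives $\mathbb Ee^{\sigma(Z)}\le2$.

We will associate with each large cluster a set $Z$ that has a short description and a large value of $\sigma(Z)$. To describe a cluster that is much larger than $W$, we use the deterministic sets
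$$\mathrm{Sim}(w)=\{u:|\Gamma_u\triangle\Gamma_w|\le|\Gamma_w|/4\}.$$
A *test* on a vertex set $U$ first chooses a *support* $C\supseteq U$ and a set $R$, in one of two ways:

- $C=U$ and $R=\emptyset$, with weight $1$;
- $w\in U$, $R\subseteq\mathrm{Sim}(w)$ and $C=U\cup(\mathrm{Sim}(w)\setminus R)$, with weight $\eta^{|R|}e^{-\eta|\mathrm{Sim}(w)|}$.

It then chooses $U_1,U_2\subseteq U$ and one of two types. For type 1, $Z$ is the set of pairs with one end in $U_1$ and the other in $U_2$. For type 2, $Z$ is the set of pairs $ux$ such that
$$u\in U_1,\ x\in\Gamma_u\triangle C;\quad\text{or}\quad u\in U_2,\ x\in C\setminus U_2;\quad\text{or}\quad u\in R,\ x\in\Gamma_u\cap C.\tag{7}$$
Every pair in $Z$ meets the support. The tests on $U$ have total weight at most $2\cdot4^{|U|}(1+|U|)$.

Let $\xi_T$ be the sum of $\prod_i\big(\text{weight}_i\cdot e^{\sigma(Z_i)/2}\big)$ over all partitions of $T$ into subtrees and all choices of one test per subtree with pairwise disjoint supports. Within one term, each pair belongs to at most two of the sets $Z_i$. Fact 1 gives $\mathbb E\xi_T\le e^{O(|T|)}$, so (6) applies.

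**Step 5: Choosing the tests.** Partition $T$ into the pieces of $W$. On a piece $U$ in a small cluster, choose support $U$ and $Z=\emptyset$. This contributes a factor of $1$.

Now let $U=W\cap C$, where $C$ is large and $k=|C|$. We find a test with support $C$ such that
$$\sigma(Z)\ge10^{-4}pk\,(|L_C|+|R|).\tag{8}$$

If $N_C=\emptyset$, then $U=L_C=C$ and $C$ is irregular. A type 1 test with $R=\emptyset$ gives $\sigma(Z)\ge pk^2/5000-10^{-4}pk^2$, which is (8).

Suppose $N_C\ne\emptyset$. If $L_C=C$, choose support $U=C$ and $R=\emptyset$. Otherwise choose $w\in U\setminus L_C$ and $R=\mathrm{Sim}(w)\setminus C$. We have $|\Gamma_w|\ge0.9k$. Every $u\in C\setminus O_C$ has $|\Gamma_u\triangle\Gamma_w|\le k/5$, and hence lies in $\mathrm{Sim}(w)$. Since $O_C\subseteq U$, the support is exactly $C$. Moreover, every $u\in R$ has
$$|\Gamma_u\cap C|\ge\tfrac34|\Gamma_w|-k/10\ge k/2.$$

In either case, use type 2 with $U_1=O_C$ and $U_2=C\setminus N_C$, and put $m=|L_C|+|R|$. For each $u\in L_C\cup R$, condition (7) lists at least $k/10$ pairs $ux$. So $|Z|\ge km/20$.

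Any surviving pair listed for $u$ is either a disagreement of $\mathcal C^*$ or a positive edge from $u\notin N_C$ into $N_C$. By Lemma 1, at most $2d$ of these pairs survive. Thus $\mathrm{obs}(Z)\le2dm\le p|Z|/2$. It follows that $\sigma(Z)\ge0.0049\,p|Z|$, which implies (8).

Finally, whenever $w$ is used, $|\mathrm{Sim}(w)|\le k+|R|$. The logarithm of the factor contributed by $C$ is therefore at least
$$5\cdot10^{-5}pk(|L_C|+|R|)-3d|R|-\eta(k+|R|)\ \ge\ 5\cdot10^{-5}\omega(C)-k/S,$$
where we used $pk>Kd/2$. The chosen supports are disjoint, and the terms $k/S$ sum to at most $\kappa(W)$. So $\ln\xi_T\ge5\cdot10^{-5}\Lambda(W)-\kappa(W)$, and (6) proves part (b). ∎

**Lemma 7.** *If the conclusions of Lemma 6 hold, then every large cluster has $\omega(C)\le K\ln n$, and every region has at most $K\ln n$ kernel edges.*

*Proof.* **Step 1: Saturating inside a cluster.** We claim that every nonempty subset $U$ of a large cluster $C$ extends to a saturated subset of $C$ with at most $2|U|+3|L_C|$ vertices.

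If $L_C=C$, take $C$. Otherwise add $L_C$ to $U$, and add one $G^+$-neighbor in $C\setminus L_C$ for each component of $G^+[L_C]$. These neighbors exist because $C$ is connected. The set now has between $1$ and $|U|+|L_C|$ vertices outside $L_C$. Fix one of them, $w$. For every other such vertex $x$, we have $|\Gamma_x\cap\Gamma_w\cap C|\ge0.8|C|$. Adding one vertex of this intersection connects $x$ to $w$, which proves the claim.

If $L_C\neq\emptyset$, apply the claim with $U=L_C$. Lemma 6(b) and (4) give $\omega(C)\le O(\ln n+\omega(C)/K)$. For large $K$, this yields $\omega(C)=O(\ln n)$ and proves the first statement.

**Step 2: A saturated set for a region.** Let $Q$ be a region with a kernel edge. Put $H=A\cap Q$ and $h=|H|$. We enlarge $H$ to a set $W_0$ in two ways.

First, for each small cluster $C$, consider the graph on $H\cap C$ in which two vertices are adjacent if they share a $P$-neighbor in $C$. Add one such neighbor for each edge of a spanning forest of this graph. This adds at most $h$ vertices in total.

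Second, contract the nuclei and take a minimal tree of kernel edges connecting all nodes that meet $H$. Its other nodes are pairwise nonadjacent and have degree at least two. The tree therefore has at most $2h$ edges. Each has an endpoint in $H$, and we add its other endpoint.

Now $|W_0|\le4h$. Apply Step 1 to $W_0\cap C$ for each large cluster $C$ meeting $W_0$, and call the enlarged set $W$. Every nucleus lies in a large cluster, so $G^+[W]$ is connected and $W$ is saturated. Write $\Lambda=\Lambda(W)$. By Lemma 3(c),
$$\sum_{v\in H}p|C(v)|\le Kdh+2\Lambda.\tag{9}$$

**Step 3: Bounding $\kappa(W)$.** The size bound of Step 1 and (4) give
$$\kappa(W)\le\ln n+O(dh+\Lambda/K)+2\sum_{x\in W_0}|C(x)|/S.$$
In the last sum, vertices of small clusters contribute at most $4h$. In large clusters, the hubs and the vertices of the sets $L_C$ contribute $O(\Lambda/K)$, by Lemma 3(c) and (4).

Every remaining $x$ is a non-hub in $N_{C(x)}$ that is joined by a kernel edge to some $v\in H$. By Lemma 3(b),
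$$|C(x)|<2|N_{C(x)}|\le2|C(v)|.$$
Each $v$ has at most $2d$ such neighbors $x$. At most $d$ lie outside $C(v)$. The others lie in $N_{C(v)}$ and are reached by outer edges, so Lemma 1 bounds their number by $d$. By (9), the remaining vertices contribute at most
$$\sum_{v\in H}\frac{4d|C(v)|}S=\frac4K\sum_{v\in H}p|C(v)|\le4dh+8\Lambda/K.$$
Hence $\kappa(W)=O(\ln n+dh+\Lambda/K)$. Lemma 6(b) gives $\Lambda=O(\kappa(W))$. For large $K$, these two bounds imply
$$\kappa(W)+\Lambda=O(\ln n+dh).\tag{10}$$

**Step 4: Bounding the excess.** We divide the outer edges at $v\in H$ into three groups. At most $d$ of them leave $C(v)$. The cluster $C(v)$ contains at most $2|C(v)|/S$ nuclei, so by Lemma 1 at most $2d|C(v)|/S\le p|C(v)|$ outer edges lead from $v$ into those nuclei. The rest lead to free vertices of $C(v)$, all of which belong to $M(H)$. Therefore
$$\mathrm{ex}(H)\le dh+\sum_{v\in H}p|C(v)|+\sum_{C\in\mathcal C^*}\sum_{u\in C}(\deg_{H\cap C}(u)-1)^+.$$
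By construction, for each $u\in C$, all $P$-neighbors of $u$ in $H\cap C$ lie in one piece of $W$. We can thus apply Lemma 5 to each set $H\cap W_i$ separately. Together with Lemma 6(a), (9) and (10), this gives
$$\mathrm{ex}(H)\le\sum_i\Phi(H\cap W_i)+2dh+5\sum_{v\in H}p|C(v)|\le O(\ln n+Kdh).$$
Lemma 4 gives $K^2dh\le\mathrm{ex}(H)$, so $\mathrm{ex}(H)\le O(\ln n+\mathrm{ex}(H)/K)$. For large $K$, we conclude that $\mathrm{ex}(H)=O(\ln n)$. By Lemma 4 again, $Q$ has at most $K\ln n$ kernel edges. ∎

### 2.4 Handling the negative edges

Fix a candidate $X$. A negative edge of $G'[X]$ is *exposed* if it does not lie inside a nucleus. An exposed edge is *critical* if one of its endpoints is on more than $b$ exposed edges.

If $X$ has at most $K^2\ln n$ critical edges, Step 4 proceeds as follows. It *marks* the endpoints of all critical edges. It also marks the lowest common ancestor of any two such endpoints in the same tree of $F$. It then tries detaching each subset of the marked non-root vertices from their parents, taking the resulting components of $X$ as clusters. It keeps the choice with the smallest maximum cost over $X$. A candidate with more critical edges is split into singletons.

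Call $X$ *light* if $|X|\le S$, or if at most $(K\ln n)/p$ pairs of vertices of $X$ do not lie inside a nucleus.

**Lemma 8.** *With probability at least $1-n^{-4}$, every light candidate has at most $K^2\ln n$ critical edges.*

*Proof.* Condition on $P$. This fixes the nuclei and the at most $n^{K+1}$ candidates. The negative edges still survive independently with probability $p$. Let $X$ be a light candidate, and let $\gamma$ be its number of critical edges.

Suppose $|X|\le S$. Let $\beta_v$ count the exposed edges at $v\in X$, and put $\psi_v=\beta_v\mathbf 1[\beta_v>b]$. By (1),
$$\mathbb Ee^{\psi_v}\le1+\mathbb Ee^{2\beta_v-b}\le1+e^{7Kd-K^2d}\le1+1/S.$$
Since $\gamma\le\sum_v\psi_v$, Fact 1 gives $\mathbb Ee^{\gamma/2}\le e^{1/2}$.

Otherwise, $\gamma$ is bounded by a binomial variable of mean at most $K\ln n$, and (1) gives $\mathbb Ee^{\gamma/2}\le n^K$.

In both cases $\Pr[\gamma>K^2\ln n]\le n^{K-K^2/2}$. A union bound over the candidates finishes the proof. ∎

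*Proof of Theorem 2.* The events of Lemmas 6 and 8 hold together with probability at least $1-4n^{-4}$. Assume that they hold and that $\mathrm{OPT}_\infty(G')\le d$.

**Step 1: The proper candidates are searched.** By Lemma 7, Step 3 of the algorithm processes every region. Let $X$ be a proper candidate whose roots lie in $C$. If $C$ is small, then $|X|\le S$ by Lemma 3(d). If $C$ is large, Lemmas 3(d) and 7 bound the number of pairs of $X$ not inside a nucleus by
$$|X|\,|X\setminus N_C|\le|C||L_C|\le(K\ln n)/p.$$
So $X$ is light, and Step 4 searches it. It remains to exhibit one good choice in that search.

**Step 2: A good splitting.** The *segment* of a marked non-root vertex is the path in $F$ from that vertex to its nearest marked proper ancestor, or to the root if there is no such ancestor. Detach the vertex exactly when $\mathcal C^*$ cuts an edge of its segment.

This removes at most $d+1$ edges at any vertex $x$. One may be the edge to its parent. If $x$ is marked or is a root, the segment of each detached child is a single edge cut by $\mathcal C^*$, so at most $d$ children are detached. Otherwise $x$ has at most one marked child, because two would make $x$ a marked lowest common ancestor.

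Suppose the endpoints of a critical edge remain in one component. They are then joined by whole segments that $\mathcal C^*$ does not cut, either to their lowest common ancestor or to roots of $X$. All roots of $X$ lie in $C$. So the two endpoints are together in $\mathcal C^*$, and the edge is a disagreement of $\mathcal C^*$.

**Step 3: Counting disagreements.** The positive disagreements at a vertex number at most $(b+d+2)+d+(d+1)$. These terms come from Lemma 3(a), the deleted kernel edges, and Step 2, respectively.

A negative disagreement that is critical or lies inside a nucleus is also a disagreement of $\mathcal C^*$, so a vertex has at most $d$ of these. It has at most $b$ exposed edges that are not critical. Its total cost is thus at most $2b+4d+3\le3b$.

The cost of a vertex depends only on its own cluster. The algorithm's separate choices for each candidate and each region therefore also achieve cost at most $3b$. ∎

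*Proof of Theorem 1.* Algorithm 1 uses $S$ only as a threshold on the sizes of blocks. Run it for every $d\in\{1,\dots,n\}$ and every integer threshold in $\{1,\dots,n\}$. Also consider the partition into components of $P$, and return the best clustering found. This does not require knowing $q$.

Let $d_0=\lceil\ln(K/p)\rceil$. If $d_0>n$, every clustering has the claimed cost. Otherwise, with probability at least $1-4n^{-3}\ge1-1/n$, the conclusion of Theorem 2 holds for all $d\in\{d_0,\dots,n\}$ simultaneously. The run with $d=\max\{d_0,\mathrm{OPT}_\infty(G')\}$ and the corresponding threshold then has cost at most
$$3K^2d=O\big(\mathrm{OPT}_\infty(G')+\log(2/p)\big).$$
If $\mathrm{OPT}_\infty(G')\ge1$, the approximation ratio follows. If $\mathrm{OPT}_\infty(G')=0$, the components of $P$ have cost zero.

It remains to bound the running time. Step 1 solves polynomially many semidefinite programs to inverse-polynomial accuracy. Step 2 uses a minimum cut, a bipartite matching, and a pass over a forest. Step 3 lists at most $n^{K+1}$ candidates. For each of them, Step 4 marks at most $4K^2\ln n$ vertices and so tries at most $n^{4K^2}$ subsets. Since $K$ is an absolute constant, the total time is polynomial on every input. ∎
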